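# Optimally Curved FTRL: Sharp Finite-Time Regret for Finite-Armed Bandits with Light or Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a horizon-free bandit algorithm whose regret obeys the finite-time bound of Optimally Confident UCB with the best possible leading constant, uniformly in the horizon, the number of arms and the gaps. The result extends, again with the optimal constant, to dependent rewards that have only a moment of order $r\in(1,2]$. The same algorithm has minimax-order regret when an adversary chooses the means. It follows the regularised leader and tunes the curvature for each arm from the times at which that arm was played.

## 1 Introduction

Guarantees for finite-armed bandits usually come in one of two forms. Asymptotic results in the tradition of Lai and Robbins (1985) identify the constant in front of the logarithm, but only for a fixed problem. Finite-time results identify what belongs inside the logarithm, but give up the constant. This paper obtains both in one inequality.

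There are $K\ge2$ arms. In round $t$ the environment uses the history to choose a reward distribution with mean $\mu_{t,i}$ for each arm $i$. The learner picks $I_t$ and observes $X_t=\mu_{t,I_t}+\eta_t$, drawn from that arm's distribution. Write $\mathbb E_t$ for expectation given the history and $\mathbb E_{t,i}$ when $I_t=i$ is also given. I consider two models.

- **(M)** For a known $r\in(1,2]$, we have $\mathbb E_{t,i}|X_t|^r\le1$.
- **(S)** The noise is 1-subgaussian under $\mathbb E_{t,i}$, and all means lie in a fixed, unknown interval of length one. In this model set $r=2$.

The pseudo-regret is $R(n)=\max_jR_j(n)$, where $R_j(n)=\mathbb E\sum_{t=1}^n(\mu_{t,j}-\mu_{t,I_t})$. A problem is *stationary* if $\mu_{t,i}=\mu_i$ for all $t$, although the noise may still depend on the past. In that case assume $\mu_1>\mu_2\ge\dots\ge\mu_K$ and let $\Delta_i=\mu_1-\mu_i$. With $q=r/(r-1)$ and $\log_+x=\max\{1,\log x\}$, define for $i\ge2$
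$$H_i=\sum_{j=1}^K\min\{\Delta_i^{-q},\Delta_j^{-q}\},\qquad L_i=\log_+\frac n{H_i}.$$

For stochastic bandits in model (S) and a known horizon, Lattimore (2015) proved that Optimally Confident UCB (OCUCB) satisfies
$$R(n)\le C\sum_{i=2}^K\frac{L_i}{\Delta_i}\qquad\text{and}\qquad R(n)\le C\sqrt{nK}\tag{1}$$
with unspecified constants. Its anytime version adds $\log\log n$ terms to each $L_i$ (Lattimore, 2016). The strongest successor is Ada-UCB (Lattimore, 2018), which assumes Gaussian noise and a known horizon. It satisfies a bound like (1) up to a constant factor. It attains the optimal constant 2 in the limit $n\to\infty$ with the problem held fixed.

Less is known in model (M), for which Bubeck, Cesa-Bianchi and Lugosi (2013) proved a worst-case lower bound of order $K^{1-1/r}n^{1/r}$. Agrawal, Juneja and Koolen (2021) obtained the exact distribution-dependent asymptotics for independent rewards. Zhao, Ito and Li (2025) achieved the worst-case rate against an adversary, together with $O(\sum_i\Delta_i^{1-q}\log n)$ regret on stochastic problems.

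The last result builds on Tsallis-INF (Zimmert and Seldin, 2021), an instance of follow-the-regularised-leader (FTRL). For rewards in $[0,1]$, Masoudian and Seldin (2021) bound the regret of Tsallis-INF with leading term
$$\sum_{i=2}^K\frac1{\Delta_i}\log\frac{(K-1)n}{(\sum_{j\ge2}1/\Delta_j)^2}.$$
The coefficient is twice the optimal one. The variance-dependent bound of Ito, Tsuchiya and Honda (2022) loses about the same factor.

I introduce an anytime algorithm, *Optimally Curved FTRL*, which in model (M) satisfies
$$R(n)\le\sum_{i=2}^K\frac{A_rL_i+C\,L_i^{1/r}}{\Delta_i^{\,q-1}}\qquad\text{and}\qquad R(n)\le CK^{1-1/r}n^{1/r}.$$
The first bound holds for stationary problems and the second for all problems. The constant $C$ depends only on $r$, while $A_2=2$ and no $A_r$ can be lowered (Appendix C). A companion bound in model (S) sharpens (1) in its original setting. I know of no published bound that combines the optimal constant with the logarithms $L_i$, even for Gaussian noise and a known horizon. For infinite variance I know of none involving $L_i$ with any constant.

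## 2 Notation, Algorithm and Theorems

Let $\theta=1/r$, so that $1-\theta=1/q$. Choose $(\alpha,\alpha')$ to minimise $c=\alpha+\alpha'$ subject to
$$\exp(y-\alpha'|y|^r)\le1+y+\alpha|y|^r\qquad\text{for all }y\in\mathbb R.\tag{2}$$
The feasible set is closed and contains $(1,1)$. Taking $y=-1$ and $y\to\infty$ shows that feasible pairs are positive, so a minimiser exists. Set
$$b=(r-1)c,\qquad A_r=(rc)^q/b.$$
For $r=2$, expanding at zero gives $c\ge1/2$. The pair $(1/3,1/6)$ is feasible (Delyon, 2009), because the derivative of $\log(1+y+y^2/3)-y+y^2/6$ is $y^3/(9+9y+3y^2)$. Hence $c=b=1/2$ and $A_2=2$.

The algorithm uses constants $\gamma,J$, a baseline $m_t$, an influence function $g$ and a bonus $B$.

- Under (M), let $\gamma=0$, $m_t=0$, $J=\alpha+\max_y\exp(y-\alpha'|y|^r)$, $g(y)=\min\{J-1,\;y+\alpha|y|^r\}$ and $B(k)=\min\{J,\;\alpha k^{1-r}\}$.
- Under (S), let $\gamma=10^5$, $J=2$ and $B(k)=\min\{3,\;216/k^3\}$. Let $m_t$ be the average of $X_1,\dots,X_{t-1}$, and let $g(y)$ be $y$ clipped to $[-1/2,1/2]$.

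Let $p_{t,i}$ be the probability of playing arm $i$ in round $t>K$, and let $a_{t,i}=p_{t,i}+\gamma/t$. Each arm has the following statistics, written with the arm index omitted:
$$N_t=1+\sum_{s=K+1}^{t-1}a_s,\qquad Q_t=K^{\theta-1}+\sum_{s=K+1}^{t-1}a_ss^{\theta-1},\qquad\hat H_t=\Big(\frac{N_t}{Q_t}\Big)^q,$$
$$\lambda_t=1+\frac1b\log\frac t{\hat H_t},\qquad\beta_t=\Big(\frac{N_t}{\lambda_t}\Big)^\theta.$$
Thus $\hat H_t\in[K,t]$ is a weighted power mean of past times, and $\lambda_t\ge1$. The arm's regulariser is given by
$$\kappa_t(v)=\begin{cases}\min\{\lambda_tv,\;N_t/\lambda_t\}^\theta&v<N_t\\ v^\theta&v\ge N_t\end{cases}\qquad\qquad\Psi_t(u)=\int_0^\infty\min\{u,v\}\frac{\kappa_t(v)}{v^2}\,dv.$$

> **Algorithm 1: Optimally Curved FTRL**
>
> Play every arm once and set $G_{K+1}=0\in\mathbb R^K$. For $t=K+1,K+2,\dots$:
>
> 1. Let $p_t$ maximise $F_t(x)=\sum_i\big(x_iG_{t,i}+\Psi_{t,i}(tx_i)\big)$ over the probability simplex.
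> 2. Set $k_{t,i}=\kappa_{t,i}\big(tp_{t,i}/(2J)\big)$, draw $I_t\sim p_t$ and observe $X_t$.
> 3. Set $Z_t=m_t-X_t$ and $Y_t=k_{t,I_t}\,g(Z_t/k_{t,I_t})$.
> 4. Set $G_{t+1,i}=G_{t,i}+B(k_{t,i})-\mathbb 1\{I_t=i\}\,Y_t/p_{t,i}$ for every $i$.

Each $\Psi_{t,i}$ is strictly concave with infinite slope at zero, so $p_t$ is unique and has positive coordinates. Below, $C$ denotes a constant that depends only on $r$ and may change between occurrences.

**Theorem 1.** *On every stationary problem and for every $n$, Algorithm 1 satisfies*
$$R(n)\le\sum_{i=2}^K\frac{A_rL_i+C\,L_i^{1/r}}{\Delta_i^{\,q-1}}\qquad\text{under (M)},$$
$$R(n)\le\sum_{i=2}^K\left(\frac{2L_i+C\sqrt{L_i}}{\Delta_i}+C\Delta_iL_i\right)\qquad\text{under (S)}.$$

**Theorem 2.** *In either model, for every $n$ and every problem, stationary or not, Algorithm 1 satisfies $R(n)\le CK^{1-1/r}n^{1/r}$.*

Under (S) the gaps are at most one, so these theorems imply (1) without knowledge of the horizon. They also replace its first constant by $2+o(1)$ whenever the $L_i$ grow and the gaps shrink, however $K$ behaves. For rewards in $[0,1]$, applying (M) to $2X_t-1$ gives the leading term $\sum_i\log_+(4n/H_i)/(2\Delta_i)$. This halves the coefficient known for Tsallis-INF.

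To see the idea, note that $\kappa$ measures curvature. A constant $\kappa$ gives a logarithmic barrier, and a power gives a Tsallis entropy. A barrier of weight $\beta$ will cost $\beta/t$ per round and $c\beta^{1-r}$ per play. The weight $\beta_t$ balances these costs over $\log(t/\hat H_t)$ units of logarithmic time. The Tsallis pieces take over when an arm's probability is unusually large or small, and they contribute only to the remainder.

Several ingredients are borrowed. Polynomial potentials go back to Audibert and Bubeck (2009). Bounding the regret in terms of itself follows Wei and Luo (2018) and Zimmert and Seldin (2021). Barriers with a separate adaptive weight for each arm are used by Ito et al. (2022). The function $g$ is in the style of Catoni (2012), and Zhao et al. (2025) cancel clipping bias with a bonus. The new ingredients are the three-piece curvature and the statistic $\hat H_t$.

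### 2.1 The Hardness Measure of Ada-UCB

For $r=2$, Lattimore (2016, 2018) replaces $H_i$ by the larger $H_i'=\sum_j\min\{\Delta_i^{-2},(\Delta_i\Delta_j)^{-1}\}$. This does not change the leading term. Let $\Sigma=\sum_{i\ge2}1/\Delta_i$ and $\Gamma=\sum_{i\ge2}L_i/\Delta_i$, and define $\Gamma'$ like $\Gamma$ but using $H_i'$. We have $H_i'\le H_i+\sum_{j>i}(\Delta_i\Delta_j)^{-1}$ and $\log(1+x)\le\sqrt x$. Cauchy–Schwarz therefore gives
$$(\Gamma-\Gamma')^2\le\Sigma\sum_{j\ge2}\frac1{\Delta_j}\sum_{2\le i<j:\,H_i\le n}\frac{\Delta_i^{-2}}{H_i}\le2\Sigma\Gamma.$$
For the last step, $H_i\ge\max\{H_j,\sum_{l\ge i}\Delta_l^{-2}\}$ bounds the inner sum by $\int_0^ndx/\max\{x,H_j\}\le2L_j$. Since $\Sigma\le\Gamma'$, we always have $\Gamma\le4\Gamma'$, and $\Gamma/\Gamma'\to1$ as $\Gamma/\Sigma\to\infty$.

## 3 Proof of Theorem 1

After recording some deterministic facts, I bound the bias and cost of the estimator. A potential argument then controls a single round. The resulting costs telescope to a function of $N_{n+1}$ and $\hat H_{n+1}$, and a counting argument compares $\hat H_{n+1,i}$ with $H_i$. The last part assembles these pieces.

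All gaps are at most 2, so both theorems are immediate for $n\le K$. Assume $n>K$. Sums over $t$ run from $K+1$ to $n$ unless stated otherwise.

### Part 0: Setup

Fix an arm and omit its index. Define
$$\zeta_t=a_tN_t^{\theta-1}+\frac{N_t^\theta}{t\lambda_t^{5/4}},\qquad\rho_t=\int_0^\infty|\kappa_{t+1}(v)-\kappa_t(v)|\frac{dv}v.$$
All error terms will be measured against $\zeta_t$.

Extend $N$ and $Q$ to real times by linear interpolation, so that $\dot N=a=a_t$ on $(t,t+1)$. Define $\hat H(s),\lambda(s),\beta(s)$ by the same formulas as before. On this interval $Q\ge t^{\theta-1}N$, so $\lambda\ge1$ and the derivative of $\log\hat H$ lies in $[0,qa/N]$. Thus
$$\frac1s-\frac{qa}N\le b\dot\lambda\le\frac1s.\tag{3}$$
In particular, on $[t,t+1]$ each of $\log N$, $\log\lambda$ and $\log\beta$ varies by at most
$$C\Big(\frac{a_t}{N_t}+\frac1{t\lambda_t}\Big)\le C.\tag{4}$$

**Lemma 3.** *The following hold on every sample path.*

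*(a) $N_t\le Ct$, $\ \lambda_t\le C\log_+(t/N_t)$, $\ k_t\le Ct^\theta$ and $\ p_t/k_t\le Ct^{-\theta}p_t^{(1-\theta)/2}$.*

*(b) $\rho_t+p_tt^{\theta-1}\le C\zeta_t$ and $\ \zeta_t\le p_tN_t^{\theta-1}+Ct^{\theta-1}\le C$.*

*(c) $\sum_t\zeta_t\le CN_{n+1}^\theta$.*

The proof is in Appendix B.

### Part 1: Bias and Cost

In both models $|g(y)|\le C\min\{1,|y|\}$. Also $2\varepsilon_0\le1+g\le J$ for some $\varepsilon_0\in(0,1/2]$ depending only on $r$. Under (M) the lower bound holds because the right side of (2) is positive, continuous and tends to infinity with $|y|$. Consequently $g(y)^2\le C|y|^r$.

Let $\xi_t=0$ under (M), and let $\xi_t=|\eta_1+\dots+\eta_{t-1}|/(t-1)$ under (S). With $d_{t,i}=m_t-\mu_{t,i}$ we have $|d_{t,i}|\le1+\xi_t$. Define
$$\chi_{t,i}=B(k_{t,i})+\mathbb E_{t,i}\big[Z_t-k_{t,i}\log(1+g(Z_t/k_{t,i}))\big],\qquad f(k)=ck^{1-r}+\frac\gamma{12}\min\{k^{-1},k^{-3}\}.$$

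**Lemma 4.** *Suppose $\xi_t\le1$. Then $\mathbb E_{t,i}|Z_t|^r\le C$ and $\mathbb E_{t,i}Y_t-B(k_{t,i})\le d_{t,i}$. Under (M), $\chi_{t,i}\le f(k_{t,i})$. Under (S),*
$$\chi_{t,i}\le\min\big\{Cf(k_{t,i}),\ f(k_{t,i})+|d_{t,i}|^3/250\big\}.$$

The proof is in Appendix A.

### Part 2: A Single Round

Fix a round $t$ and omit that index where possible. The Bregman divergence of $x\mapsto-\Psi_{t,i}(tx)$ at $p_i$ is
$$D_i(x)=\int_{p_i}^x(x-v)\frac{\kappa_{t,i}(tv)}{v^2}\,dv\ge0.$$

**Lemma 5.** *If $h$ is in the range of $g$ and $p_i|w|/k_i\le\varepsilon_0$, then for all $x>0$,*
$$x\Big(w-\frac{k_ih}{p_i}\Big)-D_i(x)\le p_iw-k_i\log(1+h)+Cp_i|wh|+C\frac{p_i^2w^2}{k_i}.$$

*Proof.* Let $\varepsilon=p_iw/k_i$ and $z=x/p_i$. Since $\kappa$ is non-decreasing, replacing $\kappa_{t,i}(tv)$ by $k_i\mathbb 1\{v\ge p_i/(2J)\}$ can only decrease $D_i$. The left side is then a concave function of $z$, which for $z\ge1/(2J)$ equals
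$$-k_i\big[(h-\varepsilon)z+z-1-\log z\big].$$
Its stationary point $z=1/(1+h-\varepsilon)$ lies in this range, so its maximum is $-k_i\log(1+h-\varepsilon)$. Finish with $-\log(1-u)\le u+u^2$ at $u=\varepsilon/(1+h)\in[-1/2,1/2]$. ∎

Fix a comparison arm $j$ with unit vector $\mathbf e_j$, and let $\Phi_t=F_t(p_t)-F_t(\mathbf e_j)\ge0$. Call round $t$ *good* if $\xi_t\le1$ and $t\ge t_0$. Here $t_0$ depends only on $r$ and is chosen in the next proof.

**Lemma 6.** *For every $t>K$,*
$$\mathbb E_t[\mu_{t,j}-\mu_{t,I_t}+\Phi_{t+1}-\Phi_t]\le\sum_{i\ne j}\Big(\frac{\beta_i}t+C\zeta_i\Big)+C(1-p_j)\zeta_j+\begin{cases}\sum_{i\ne j}p_i\chi_i&t\text{ good}\\ CK(1+\xi_t)&\text{otherwise.}\end{cases}$$

*Proof.* The change in the regulariser of arm $i$ is
$$\Theta_i(x)=(\Psi_{t+1,i}-\Psi_{t,i})((t+1)x)+\big[\Psi_{t,i}((t+1)x)-\Psi_{t,i}(tx)\big].$$
The first term is at most $\rho_i$. Moreover $\Psi_{t,i}'(u)=\int_u^\infty\kappa_{t,i}(v)v^{-2}dv\le\beta_i/u+qN_i^{\theta-1}$. By concavity,
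$$\Theta_i(x)\le\rho_i+\beta_i/t+qN_i^{\theta-1}x.$$

Arm $j$ needs a different bound. The function $u\Psi_{t,j}'(u)=\int_1^\infty\kappa_{t,j}(uv)v^{-2}dv$ is non-decreasing, so the square bracket is non-decreasing in $x$. Also $0\le\min\{u,v\}-\min\{ux,v\}\le(1-x)v$ for $x\in[0,1]$. Hence $\Theta_j(x)-\Theta_j(1)\le(1-x)\rho_j$.

Write $p'=p_{t+1}$. Because $p_t$ is an interior maximiser, $F_t(p_t)-F_t(p')=\sum_iD_i(p_i')$. Therefore
$$\Phi_{t+1}-\Phi_t=(F_{t+1}-F_t)(p')-(F_{t+1}-F_t)(\mathbf e_j)-\sum_iD_i(p'_i)\le\sum_{i\ne j}\Big(\frac{\beta_i}t+\rho_i\Big)+\Lambda,$$
where
$$\Lambda=\sum_{i\ne j}p_i'\Big(w_i-\frac{\mathbb 1\{I_t=i\}Y}{p_i}+\frac{\mathbb 1\{I_t=j\}Y}{p_j}\Big)-\sum_{i=1}^KD_i(p_i'),$$
$$w_i=B(k_i)-B(k_j)+qN_i^{\theta-1}+\rho_j.$$
The $w_i$ are determined before $I_t$ is drawn, and $|w_i|\le C$. In any round $\Lambda\le C+C|Z|/p_{I_t}$, so $\mathbb E_t\Lambda\le CK(1+\xi_t)$. This handles rounds that are not good.

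Now let $t$ be good and put $h=g(Z/k_{I_t})$. Lemma 3(a) gives $|Y|\le Ct^\theta$. It also lets us choose $t_0$ and $\delta\in(0,1/2]$, depending only on $r$, such that
$$p_i|w_i|/k_i\le\varepsilon_0/2\quad\text{for all }i\ne j,\qquad 2p_i|Y|/k_i\le\varepsilon_0/2\quad\text{whenever }p_i\le\delta.$$
Let $W=\sum_{i\ne j}p_iw_i$. There are three cases.

*Case 1: $I_t=l\ne j$.* Drop $D_j$ and apply Lemma 5 to each $i\ne j$. Since $p_l|h|\le Cp_l|Z|/k_l\le Ct^{-\theta}|Z|$,
$$\Lambda\le W-k_l\log(1+h)+Ct^{-\theta}(1-p_j+|Z|).$$

*Case 2: $I_t=j$ and $1-p_j\le\delta$.* Drop $D_j$ and apply Lemma 5 to each $i\neq j$, with $w=w_i+Y/p_j$ and zero in place of $h$:
$$\Lambda\le W+(1-p_j)Y/p_j+Ct^{-\theta}(1-p_j)(1+Y^2).$$
Here $\mathbb E_{t,j}Y^2\le Ck_j^{2-r}\le Ct^{2\theta-1}$.

*Case 3: $I_t=j$ and $1-p_j>\delta$.* The terms involving $Y$ sum to $(1-p_j')Y/p_j$. Apply Lemma 5 to arm $j$ with $w=0$, and to the other arms with $w=w_i$ and zero in place of $h$:
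$$\Lambda\le W+(1-p_j)Y/p_j+k_j\big(h-\log(1+h)\big)+Ct^{-\theta}(1-p_j).$$
Here
$$p_j\mathbb E_{t,j}\big[k_j(h-\log(1+h))\big]\le Cp_jk_j^{1-r}\le C(p_j/k_j)^{r-1}\le Ct^{\theta-1}\le C(1-p_j)t^{\theta-1},$$
where the last step uses $1-p_j>\delta$.

Average over $I_t$, use $t^{-\theta}\le t^{\theta-1}$, and then apply Lemma 4:
$$\begin{aligned}\mathbb E_t\Lambda&\le\sum_{i\ne j}p_i\Big(w_i-\mathbb E_{t,i}[k_i\log(1+h)]+\mathbb E_{t,j}Y+Ct^{\theta-1}\Big)\\&\le\sum_{i\ne j}p_i\Big(\mu_{t,i}-\mu_{t,j}+\chi_i+qN_i^{\theta-1}+\rho_j+Ct^{\theta-1}\Big).\end{aligned}$$
Lemma 3(b) completes the proof. ∎

### Part 3: Summing the Costs

For each arm let $U=rc\,N^\theta\lambda^{1-\theta}$.

**Lemma 7.** *For each arm, $\ \sum_t\big(\beta_t/t+p_tf(k_t)\big)\le U_{n+1}+CN_{n+1}^\theta$.*

*Proof.* I first show that
$$\frac{\beta_t}t+p_tf(k_t)\le\int_t^{t+1}\Big(\frac\beta s+cp_t\beta^{1-r}+\frac\gamma{12}p_t\beta^{-3}\Big)ds+C\zeta_t.\tag{5}$$
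Lemma 3(a) gives $\lambda_t^{3/2}\le Ct$. By (4), replacing $\beta_t/t$ by its integral costs at most $CN_t^\theta t^{-1}(a_t/N_t+1/t)\le C\zeta_t$.

For the other term, recall that $\gamma>0$ only when $r=2$, so $f(k)\le Ck^{1-r}$. Let $u=tp_t/(2J)$.

- If $u\ge N_t$, then $p_tk_t^{1-r}\le p_tN_t^{\theta-1}\le\zeta_t$.
- If $u<N_t/\lambda_t^2$, then $p_tk_t^{1-r}=2Ju^\theta\lambda_t^{\theta-1}/t\le2JN_t^\theta/(t\lambda_t^{1+\theta})\le C\zeta_t$.
- Otherwise $k_t=\beta_t$ and $a_t/N_t\le C/t$. By (4), $\log\beta$ varies by at most $C/t$. Passing to the integral then costs at most $Cp_t\lambda_t^{3/2}N_t^{\theta-1}/t\le C\zeta_t$.

This proves (5). The remaining integrals are over $[K+1,n+1]$. Under (S), (3) gives
$$\frac d{ds}\big(\lambda^{3/2}N^{-1/2}\big)\le\frac3{s\beta}-\frac a{2\beta^3},\qquad\text{and so}\qquad\frac\gamma{12}\int\frac a{\beta^3}\,ds\le\int\frac\gamma{2s\beta}\,ds+C.$$
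We have $p_t+\gamma/s\le a_t$ on $[t,t+1]$. Hence in both models the integrals in (5) sum to at most $\int(\beta/s+ca\beta^{1-r})\,ds+C$. Finally, (3) and $\beta\le N^\theta$ give
$$\dot U=ca\beta^{1-r}+\beta b\dot\lambda\ge ca\beta^{1-r}+\frac\beta s-qaN^{\theta-1}.$$
Integrate, using $\int aN^{\theta-1}ds\le rN_{n+1}^\theta$, and apply Lemma 3(c). ∎

From now on $N_i,Q_i,U_i$ denote the values for arm $i$ at time $n+1$. The next lemma shows that the $\hat H_{n+1,i}$ cannot collectively be much smaller than the $H_i$. The reason is that the arms must share the early rounds.

**Lemma 8.** *On a stationary problem, every sample path satisfies*
$$\sum_{i=2}^KU_i\le\sum_{i=2}^KN_i^\theta\big((A_rL_i)^{1/q}+C\big)+C\sum_{i=2}^K\Delta_i^{1-q}.$$

*Proof.* Splitting $Q_i$ at time $H_i$ gives $Q_i\le N_iH_i^{\theta-1}+Q_i^\circ$, where
$$Q_i^\circ=CK^{\theta-1}+\sum_{K<t\le\min\{n,H_i\}}p_{t,i}t^{\theta-1}.$$
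With $z_i=H_i^{1/q}Q_i^\circ$ it follows that
$$\log\frac{n+1}{\hat H_{n+1,i}}\le L_i+1+q\log\Big(1+\frac{z_i}{N_i}\Big).$$
Use the subadditivity of $x^{1/q}$, the bound $(\log(1+x))^{1/q}\le1+x^\theta$ and the identity $rc\,b^{-1/q}=A_r^{1/q}$. These give
$$U_i\le N_i^\theta\big((A_rL_i)^{1/q}+C\big)+Cz_i^\theta.$$

By Young's inequality, $z_i^\theta\le\Delta_iz_i+\Delta_i^{1-q}$. Since $\Delta_i^qH_i\le K$ and $\sum_ip_{t,i}=1$,
$$\sum_{i\ge2}\Delta_iz_i\le CK+\sum_tx_t,\qquad x_t=\max_{i\ge2:\,H_i\ge t}\Delta_i\Big(\frac{H_i}t\Big)^{1/q},$$
where an empty maximum is zero. If $x_t>x$ and arm $i$ attains the maximum, then
$$t\le H_i\min\{1,(\Delta_i/x)^q\}\le2\sum_{l\ge2}\min\{x^{-q},\Delta_l^{-q}\}.$$
The factor 2 accounts for the first summand of $H_i$, which equals the $i$th. Therefore
$$\sum_tx_t=\int_0^\infty\#\{t:x_t>x\}\,dx\le2r\sum_{l\ge2}\Delta_l^{1-q}.$$
Lastly $K\le C\sum_{l\ge2}\Delta_l^{1-q}$, because the gaps are at most 2. ∎

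### Part 4: Regret Decomposition

Sum Lemma 6 over $t$. The first $K$ rounds cost at most $2K$, and $\Phi_{K+1}\le CK$ because $p_{K+1}$ is uniform. Rounds that are not good contribute at most $CK$ in expectation, since $\mathbb P(\xi_t>x)\le2e^{-(t-1)x^2/2}$.

For the terms involving arm $j$, put $y_t=p_{t,j}(1-p_{t,j})$. Then $N_{t,j}\ge\sum_{K<s\le t}y_s$, so
$$\sum_ty_tN_{t,j}^{\theta-1}\le r\Big(\sum_ty_t\Big)^\theta\le r\sum_{i\ne j}N_i^\theta.$$
Lemma 3(b) and (c) now give $\sum_t(1-p_{t,j})\zeta_{t,j}\le C\sum_{i\ne j}N_i^\theta$. As $N_i\ge1$, for every problem and every $j$ we obtain
$$R_j(n)\le\mathbb E\sum_{i\ne j}\Big[CN_i^\theta+\sum_t\Big(\frac{\beta_{t,i}}t+\mathbb 1\{t\text{ good}\}\,p_{t,i}\chi_{t,i}\Big)\Big].\tag{6}$$

Now take a stationary problem and $j=1$. Let $T_i$ count the plays of arm $i$ in the first $n$ rounds. Then $R(n)=\sum_i\Delta_i\mathbb ET_i$ and $\mathbb EN_i\le\mathbb ET_i+\gamma\log(n/K)$. Write $V_i=(A_rL_i)^{1/q}+C$, so that $V_i^q\le A_rL_i+CL_i^\theta$.

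**Model (M).** Combine (6) with Lemmas 4, 7 and 8, and apply Young's inequality:
$$R(n)\le\sum_{i\ge2}\big(V_i\,\mathbb EN_i^\theta+C\Delta_i^{1-q}\big)\le\theta R(n)+\sum_{i\ge2}\big((1-\theta)V_i^q+C\big)\Delta_i^{1-q}.$$
Rearranging proves the first claim.

**Model (S).** Lemma 4 contributes the extra term $\mathbb E\sum_t|d_{t,I_t}|^3/250$. We have
$$|d_{t,I_t}|\le\Delta_{I_t}+\frac1{t-1}\sum_{s=1}^{t-1}\Delta_{I_s}+\xi_t.$$
Hardy's inequality states that taking running averages multiplies the $\ell_3$ norm of a sequence by at most $3/2$. Also $\sum_t\mathbb E\xi_t^3\le C$. Hence the extra term is at most
$$\frac{4(5/2)^3}{250}\sum_i\Delta_i^3\,\mathbb ET_i+C=\frac14\sum_i\Delta_i^3\,\mathbb ET_i+C.$$
Since $\Delta_i\le1$, the AM–GM inequality gives
$$V_i\sqrt{N_i}\le\Big(\frac{\Delta_i}2-\frac{\Delta_i^3}4\Big)N_i+\frac{(1+\Delta_i^2)V_i^2}{2\Delta_i}.$$
Using (6) and Lemmas 7 and 8 as before,
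$$R(n)\le\frac{R(n)}2+\sum_{i\ge2}\Big(\frac{(1+\Delta_i^2)V_i^2}{2\Delta_i}+\frac{\gamma\Delta_i}2\log\frac nK+\frac C{\Delta_i}\Big).$$
Finally, $H_i\le K/\Delta_i^2$ implies $\log(n/K)\le L_i+2\log(1/\Delta_i)$. Rearranging proves the second claim. ∎

## 4 Proof of Theorem 2

Inequality (6) does not require stationarity, and $\chi_{t,i}\le Cf(k_{t,i})$ in good rounds. By Lemma 7, $R(n)\le C\,\mathbb E\sum_iU_i$.

Let $x_i=(n+1)^{1/q}Q_i/N_i\ge1$. Then $\lambda_{n+1,i}=1+(q/b)\log x_i$, so $U_i\le C(N_ix_i)^\theta$. Since $\sum_iQ_i\le Cn^\theta$, concavity gives
$$\sum_iU_i\le CK^{1-\theta}\Big((n+1)^{1-\theta}\sum_iQ_i\Big)^\theta\le CK^{1-\theta}n^\theta.\qquad∎$$

## 5 Conclusions

The finite-time guarantee of OCUCB can be had with the optimal leading constant. It does not need a known horizon or independent noise, and it has an equally sharp counterpart when the variance is infinite. Some limitations remain.

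**Constants and practice.** I have not optimised the remainder or run experiments. The value of $\gamma$ under (S) serves the proof and is unsuitable for practice.

**Individual distributions.** The constant $A_r$ is optimal among bounds of this form, which see only the gaps. On a fixed problem with independent rewards, the asymptotic constant of Agrawal et al. (2021) can be smaller. Likewise, on a fixed Gaussian problem Ada-UCB has asymptotic coefficient $2/\Delta_i$, where Theorem 1 gives $2/\Delta_i+C\Delta_i$.

**Several optimal arms.** As in the formal statement of Lattimore (2015), the best arm is assumed unique. Unlike the analyses of OCUCB and Ada-UCB, this proof depends on that assumption for logarithmic regret. Theorem 2 does not need it.

## Appendix A: Proof of Lemma 4

Omit all indices, and note that $\mathbb EZ=d$.

**Model (M).** Here $\mathbb E|Z|^r\le1$. Considering $|y|\le1$ and $|y|>1$ separately shows that $g(y)-y\le\min\{\alpha|y|^r,J|y|\}$. Thus $\mathbb E[Y-Z]\le B(k)$. By (2) and the choice of $J$, we have $y-\log(1+g(y))\le\alpha'|y|^r$. Hence $\chi\le(\alpha+\alpha')k^{1-r}$.

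**Model (S).** Here $Z=d-\eta$ with $|d|\le2$ and $\mathbb E\eta^2\le1$. Integrating the subgaussian tail gives $\mathbb E\eta^4\le16$. Therefore $\mathbb E|Z|\le3$ and $\mathbb EZ^4\le256$. The bias bound follows from
$$Y-Z\le(|Z|-k/2)_+\le\min\Big\{|Z|,\ \frac{27Z^4}{32k^3}\Big\}.$$
If $k<1$, then $\chi\le3+2+\log2\le f(k)$.

Suppose $k\ge1$. For all $y$,
$$y-\log(1+g(y))\le y^2/2-y^3/3+20y^4.$$
For $|y|\le1/2$ this follows from the Taylor series. For $|y|>1/2$ it follows from $|y|+\log2+|y|^3/3\le20y^4$.

Apply $e^x\ge1+x+x^2/2+x^3/6$ at $x=2\eta/k$ and use subgaussianity:
$$\frac{\mathbb E\eta^2}{2k}+\frac{\mathbb E\eta^3}{3k^2}\le\frac k4\big(e^{2/k^2}-1\big)\le\frac1{2k}+\frac2{k^3}.$$
Expanding $\mathbb EZ^2$ and $\mathbb EZ^3$ now gives
$$\chi\le\frac1{2k}+\frac{d^2}{2k}+\frac{7|d|}{3k^2}+\frac{2+5120+216}{k^3}.$$
This is at most $C/k\le Cf(k)$. For the other bound, use $x^2/2+7x/3\le x^3/250+2000$ at $x=|d|k\ge0$, and note that $7338\le\gamma/12$. ∎

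## Appendix B: Proof of Lemma 3

**(a)** We have $N_{t+1}\le(1+\gamma)t$, so
$$Q_t\le1+C\sum_{K<s<t}a_sN_{s+1}^{\theta-1}\le CN_t^\theta.$$
Hence $\hat H_t\ge N_t/C$, which gives the bound on $\lambda_t$. Also $k_t\le\max\{N_t,t\}^\theta\le Ct^\theta$.

Let $u=tp_t/(2J)$. Either $k_t^r\ge u$, or else $k_t^r=N_t/\lambda_t$ and $u<N_t$. In the second case $\lambda_t\le C(t/N_t)^{(r-1)/2}$ gives $k_t^r\ge t(N_t/t)^{(r+1)/2}/C$. In both cases $k_t^r\ge tp_t^{(r+1)/2}/C$, which is the last claim.

**(b)** The claims not involving $\rho_t$ follow from $1\le N_t\le Ct$. The functions $\kappa_t$ and $\kappa_{t+1}$ agree above $N_{t+1}$. The interval $[N_t,N_{t+1}]$ contributes at most $N_{t+1}^\theta a_t/N_t\le C\zeta_t$ to $\rho_t$. Below $N_t$, (4) gives
$$|\kappa_{t+1}-\kappa_t|\le C\Big(\frac{a_t}{N_t}+\frac1{t\lambda_t}\Big)\kappa_t.$$
The bound on $\rho_t$ follows because $\theta\ge1/2$ and
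$$\int_0^{N_t}\kappa_t(v)\frac{dv}v=\beta_t(r+2\log\lambda_t)\le CN_t^\theta\lambda_t^{-1/4}.$$

**(c)** By (4), the sum is within a constant factor of the corresponding integral. Its first part is $\int aN^{\theta-1}ds\le rN_{n+1}^\theta$. For the second, (3) gives
$$\frac d{ds}\big(N^\theta\lambda^{-1/4}\big)\le CaN^{\theta-1}-\frac{N^\theta}{4bs\lambda^{5/4}}.$$
The function on the left starts at a value of at most one and stays positive. Integrating proves the claim. ∎

## Appendix C: Lower Bounds

Let $\mathcal P$ be the set of distributions with $r$th absolute moment at most one. Call a two-armed strategy *consistent* if $R(n)=o(n^\epsilon)$ for every $\epsilon>0$ on every i.i.d. problem with arms in $\mathcal P$.

**Theorem 9.** *For every $A<A_r$ there is a two-armed i.i.d. problem in model (M), with gap $\Delta>0$, on which every consistent strategy has $\liminf_nR(n)/\log n>A\Delta^{1-q}$.*

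*Proof.* I use the bound of Burnetas and Katehakis (1996), in the form of Garivier, Ménard and Stoltz (2019, Theorem 1). If the suboptimal arm has law $P$, then a consistent strategy satisfies
$$\liminf_n\frac{\mathbb ET_2}{\log n}\ge\frac1{\mathrm{KL}(P,P'')}$$
for every $P''\in\mathcal P$ with mean above $\mu_1$.

Suppose the optimal arm has law $P'$ and mean below one. Mixing $P'$ with a vanishing mass at 1 gives $\liminf R(n)/\log n\ge\Delta/\mathrm{KL}(P,P')$. It therefore suffices to find pairs with $\Delta\to0$ and $\mathrm{KL}(P,P')\le(1+o(1))\Delta^q/A_r$. For $r=2$, take the laws on $\{-1,1\}$ with means $\mp\Delta/2$.

For $r<2$, let $\varphi(y)=\exp(y-\alpha'|y|^r)$ and
$$\sigma(y)=\frac{1+y+\alpha|y|^r-\varphi(y)}{|y|^r}\ge0.$$
This tends to $c>0$ at zero and to $\alpha>0$ at infinity. Its zero set $S$ is thus a compact subset of $\mathbb R\setminus\{0\}$. On $S$ we have $\varphi\ne1$, since equality would force $\alpha'|y|^r=y=-\alpha|y|^r$.

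Moving $(\alpha,\alpha')$ by $\epsilon(u,v)$ changes $\sigma$ by $\epsilon(u+v\varphi)+O(\epsilon^2)$, uniformly in $y$. Suppose $S$ were empty, or that $\varphi>1$ throughout $S$. Then a small step in direction $(-1-\tau,1)$, with $\tau>0$ small, would preserve (2) and decrease $c$. If $\varphi<1$ throughout $S$, the direction $(1,-1-\tau)$ would do the same. By minimality, there are $y_1,y_2\in S$ with $\varphi_1<1<\varphi_2$, where $\varphi_l=\varphi(y_l)$.

Choose $w_1,w_2>0$ with
$$\sum_lw_l|y_l|^r=\sum_lw_l\varphi_l|y_l|^r=1.$$
For small $\epsilon$, let $P$ and $P'$ put masses $\epsilon^rw_l\varphi_l$ and $\epsilon^rw_l$ respectively at $-y_l/\epsilon$, with the remaining mass at zero. Both laws lie in $\mathcal P$. Their gap is $\Delta=d\epsilon^{r-1}$, where $d=\sum_lw_ly_l(\varphi_l-1)$.

Since equality holds in (2) at $y_1$ and $y_2$,
$$0<\sum_lw_l(\varphi_l\log\varphi_l-\varphi_l+1)=d-c.$$
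Therefore $\Delta>0$ and
$$\mathrm{KL}(P,P')=(d-c)\epsilon^r+O(\epsilon^{2r})=(1+o(1))\frac{d-c}{d^q}\Delta^q.$$
The ratio $(d-c)/d^q$ is largest at $d=rc$, where it equals $1/A_r$. ∎

Under (S), the constant 2 cannot be lowered because of the Lai–Robbins bound for Gaussian noise.
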